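# EXACT RATES OF GAUSSIAN APPROXIMATION FOR SOME VAPNIK–CHERVONENKIS CLASSES

Claude

*Autonomous unpublished manuscript*

For a semialgebraic or compact analytic family of positivity sets in $R^m$ with $d$ parameters, $m,d\ge2$, and for any law, the empirical process is coupled with its Gaussian limit with expected uniform error $O(\min\{n^{-1/(2d)},\,n^{-1/(2m)}\sqrt{\log n}\})$. When $d\ge m$, this is shown to be the exact order, provided the family satisfies a rank condition at a point near which the law has a density bounded below. Thus the logarithm is absent for half-spaces and necessary for balls. The order of the combinatorial discrepancy of balls is also determined.

*Key words and phrases.* Vapnik–Chervonenkis class, semialgebraic sets, strong approximation, discrepancy.

## 1. Introduction.

Let $\mathscr C$ be a class of measurable sets in a probability space $(X,\mathscr A,P)$, and let $m^{\mathscr C}(k)$ be the largest number of traces of $\mathscr C$ on $k$ points. The class is *Vapnik–Chervonenkis* (VC) if $m^{\mathscr C}(k)<2^k$ for some $k$, and the least such $k$ is its index. For independent $X_1,X_2,\ldots$ with law $P$ put

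$$\nu_n:=n^{-1/2}\sum_{i\le n}(\delta_{X_i}-P).$$

Let $W$ be the isonormal Gaussian process on $L^2(P)$ and let $G(A):=W(A)-P(A)W(X)$. On a suitably measurable VC class, $\nu_n$ converges in law to $G$ [Dudley (1978)]. We measure the speed by

$$\rho_n(\mathscr C,P):=\sup_{\mathscr C_0}\ \inf\ \mathbb E\max_{A\in\mathscr C_0}|\nu_n(A)-G(A)|.$$

The infimum is over couplings and the supremum is over finite $\mathscr C_0\subset\mathscr C$. Finite subclasses serve only to avoid questions of measurability; see the remark in Section 4.

Stengle and Yukich (1989) proved that sets defined by suprema and infima of polynomials form VC classes, as do one-parameter analytic families. Laskowski (1992) treated several analytic parameters. These results supply the central limit theorem but no rate, and Stengle and Yukich expected any estimate of the index from their method to be very large. We shall see that the index affects only the constant in the rate.

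For intervals on the line, $\rho_n=O(n^{-1/2}\log n)$ [Komlós, Major and Tusnády (1975)]. For the uniform law on a cube in $R^m$, $m\ge2$, and VC classes with regular boundaries, Massart (1989) obtained $n^{-1/(2m)}(\log n)^{3/2}$. Rio (1994) improved this to $n^{-1/(2m)}\sqrt{\log n}$; see also Cattaneo and Yu (2024). Beck (1985) proved the lower bound $n^{-1/(2m)}$ for balls. For arbitrary laws and $m^{\mathscr C}(k)=O(k^d)$, Berthet and Mason (2006) obtained $n^{-1/(2+10d)}$ up to logarithms. Recent couplings for general laws are in Cattaneo, Masini and Underwood (2026) and Ruan (2026).

In this article we find exact orders. We use the two conditions

$$m^{\mathscr C}(k)\le Kk^d\quad\text{for all }k\ge1,\tag{1}$$

$$\text{any }k\ge1\text{ members of }\mathscr C\text{ cut }X\text{ into at most }Kk^m\text{ atoms},\tag{2}$$

where $d,m\ge2$. First, for every law, (1) gives $\rho_n\le Cn^{-1/(2d)}$, with no logarithm. This is a counterpart, for the central limit theorem, of the discrepancy bounds of Spencer (1985) and Matoušek (1995). Second, for every law, (2) gives $\rho_n\le Cn^{-1/(2m)}\sqrt{\log n}$. Third, each bound is attained by smooth families under a local rank condition. For the uniform law on a cube, in particular,

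$$\rho_n(\text{half-spaces})\asymp n^{-1/(2m)},\qquad \rho_n(\text{balls})\asymp n^{-1/(2m)}\sqrt{\log n}.$$

The second order also holds for the class of Olshen considered by Stengle and Yukich, once quadratic polynomials are admitted.

## 2. Gaussian couplings and random signs.

In Sections 2–4, constants $C,c>0$ depend only on $K$ and on $d$ or $m$. Either (1) or (2) bounds the index; for (2) see Assouad (1983). In proving upper bounds we may suppose that $\mathscr C$ is finite and contains $X$. We write $\|\cdot\|$ for the maximum norm over $\mathscr C$, $|\cdot|$ for a Euclidean norm or a cardinality, and $\|\cdot\|_2$ for the Hilbert–Schmidt norm.

Let $R_n:=\sum_{i\le n}\varepsilon_i\delta_{X_i}$, where the $\varepsilon_i$ are independent fair signs, independent of the sample. Let $Y$ be any of $R_n$, $\sqrt n\,\nu_n$ and $\sqrt n\,W$. The standard maximal inequalities for VC classes [Dudley (1984), Giné and Guillou (2001)] give $\mathbb E\|Y\|\le C\sqrt n$ and

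$$\mathbb E\max_{P(A\triangle B)\le v}|Y(A)-Y(B)|\le C\sqrt{nv\log(2/v)}+C\log(2/v),\qquad 0<v\le1.\tag{3}$$

Let $r_n$ denote either $n^{-1/(2d)}$ or $n^{-1/(2m)}\sqrt{\log 2n}$.

**LEMMA 1.** *Suppose that for each $n$ there is a version of $W$, independent of $X_1,\ldots,X_n$, with*

$$\mathbb E\|R_n-\sqrt n\,W\|\le C\sqrt n\,r_n.\tag{4}$$

*Then $\rho_n\le Cr_n$.*

PROOF. Let $S_\lambda$ be a centered Poisson process of intensity $\lambda P$, $\lambda\ge1$. Let $a(\lambda)$ be the infimum of $\mathbb E\|S_\lambda-\sqrt\lambda W\|$ over couplings.

Write $S_{2\lambda}=\sum_{i\le N}\delta_{X_i}-2\lambda P$ with $N$ Poisson. By thinning, $(S_{2\lambda}+R_N)/2$ has the law of $S_\lambda$. Apply (4) conditionally on $N$, and note that $\mathbb E|\sqrt N-\sqrt{2\lambda}|\le1$. This replaces $R_N$ by $\sqrt{2\lambda}\,W'$, with $W'$ independent of $S_{2\lambda}$, at expected cost $C\sqrt\lambda\,r_\lambda$. Hence

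$$a(\lambda)\le\tfrac12a(2\lambda)+C\sqrt\lambda\,r_\lambda .$$

Since $a(\lambda)=O(\sqrt\lambda)$, iteration gives $a(n)\le C\sqrt n\,r_n$.

The map $y\mapsto y-y(X)P$ has norm at most 2. It carries $W$ to $G$, and $S_n$ to $\sum_{i\le N}(\delta_{X_i}-P)$, where $N$ now has mean $n$. Replacing $N$ by $n$ costs $C\,\mathbb E|N-n|^{1/2}\le Cn^{1/4}\le C\sqrt n\,r_n$. □

To prove (4) we embed the signs in Brownian motions and build $W$ alongside them, as Eldan, Mikulincer and Zhai (2020) do for the quadratic Wasserstein distance. Here, however, the coupling at each instant depends on the errors accumulated so far, and it protects the coordinates whose errors are largest.

Let $B_1,\ldots,B_{2n}$ be independent Brownian motions, independent of the sample, and let $\tau_i$ be the exit time of $B_i$ from $(-1,1)$. The function $p(t):=\Pr(\tau_i>t)$ decays exponentially and has integral 1. Call the index $i$ *active* at time $t$ if $\tau_i>t$. Let $k_t$ be the number of active indices, so that $\mathbb Ek_t=2np(t)$.

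Given finitely many bounded measurable functions $g_j$, $j\in J$, put

$$g_j^t:=\big(g_j(X_i)1\{\tau_i>t\}\big)_{i\le2n}\in R^{2n}.$$

Let $\sigma_1,\ldots,\sigma_n$ be further independent fair signs and put $\sigma_{n+i}:=-\sigma_i$. We write $\sigma$ both for this vector and for the corresponding diagonal matrix. For positive weights $H=(H_j)$ define

$$\Gamma_t(H):=\min\Big\{\sum_jH_j|Tg_j^t|^2:\ T+T^\top=\sigma\Big\}.$$

The minimum is unchanged if we delete or append coordinates on which all $g_j^t$ vanish, whatever the entries of $\sigma$ there.

**LEMMA 2.** *Let $\Phi$ be a convex Lipschitz $C^2$ function on $R^J$. Suppose $\nabla^2\Phi(e)\preceq\operatorname{diag}H(e)$, where $H(\cdot)$ is bounded and continuous with values in $\mathscr H\subset(0,\infty)^J$. Then there is a version of $W$, independent of the sample, such that $e_j:=R_n(g_j)-\sqrt n\,W(g_j)$ satisfies*

$$\mathbb E\Phi(e)\le\Phi(0)+1+4\int_0^\infty\mathbb E\sup_{H\in\mathscr H}\Gamma_t(H)\,dt .$$

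PROOF. For covariance matrices $A,A'$ let $\Delta_H(A,A')^2$ be the minimum of $\sum_jH_j\mathbb E(\xi_j-\xi_j')^2$ over centered jointly Gaussian $\xi,\xi'$ with these covariances. Gluing shows that $\Delta_H$ obeys the triangle inequality. Its square is jointly convex, since it minimizes a linear function over positive semidefinite matrices with prescribed diagonal blocks. An optimal pair has the form $\xi'=L\xi+L'\zeta$, where $\zeta$ is standard normal and independent of $\xi$. By measurable selection, $L$ and $L'$ can be taken Borel in $(H,A,A')$.

Put $u_i:=(g_j(X_i))_j$, $\varepsilon_i:=B_i(\tau_i)$ and $Y_t:=\sum_{i\le n}u_iB_i(t\wedge\tau_i)$. The covariation rate of $Y$ is

$$A_t:=\sum_{i\le n}1\{\tau_i>t\}u_iu_i^\top .$$

Fix $h>0$, write $t_-:=h\lfloor t/h\rfloor$, and let $B'$ be an independent Brownian motion in $R^J$. Define $Z_0:=0$ and, on successive intervals of length $h$,

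$$dZ_t:=L_t\,dY_t+L_t'\,dB_t',\qquad e_t:=Y_t-Z_t,$$

where $L_t,L'_t$ correspond to $(H(e_{t_-}),A_t,\mathbb EA_t)$.

The covariation rate of $Z$ is the deterministic matrix $\mathbb EA_t$. By Lévy's theorem, $Z_\infty$ is independent of the sample and has the law of $(\sqrt n\,W(g_j))_j$. We extend it to a version of $W$ using fresh randomness.

Itô's formula gives

$$\mathbb E\Phi(e_\infty)\le\Phi(0)+\tfrac12\int_0^\infty\mathbb E\sup_{H\in\mathscr H}\Delta_H(A_t,\mathbb EA_t)^2\,dt+o(1),\qquad h\to0.$$

Indeed, the covariation rate of $e$ is at most $2(A_t+\mathbb EA_t)$. Hence $H(e_t)-H(e_{t_-})\to0$ in probability, and the resulting error in the integrand is dominated by a multiple of $p(t)$.

By convexity we may replace $\mathbb EA_t$ by an independent copy $A_t'$. Let $V$ have rows $g_j^t$. Exchanging the indices $i$ and $n+i$ at random shows that $(2A_t,2A_t')$ has the law of $(A_+,A_-)$, where $A_\pm:=V(I\pm\sigma)V^\top$.

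Let $T$ attain $\Gamma_t(H)$ and put $U:=VT^\top$. Then $(V\pm U)(V\pm U)^\top=A_\pm+UU^\top$. Applying $V+U$ and $V-U$ to the same normal vector shows that these two covariances are within $\Delta_H$-distance $2\Gamma_t(H)^{1/2}$. Adding independent noise shows that each is within $\Gamma_t(H)^{1/2}$ of the corresponding $A_\pm$. Thus $\Delta_H(A_+/2,A_-/2)^2\le8\Gamma_t(H)$. □

We need one property of $\sigma$. If $\Lambda$ is a fixed linear map into a Euclidean space with operator norm at most $b$, then

$$\mathbb E\exp\big(|\Lambda\sigma|^2/(8b^2)\big)\le\exp\big(\|\Lambda\|_2^2/(2b^2)\big).\tag{5}$$

To see this, as in Hsu, Kakade and Zhang (2012), write $e^{t|y|^2}=\mathbb Ee^{\sqr{2t}\langle\zeta,y\rangle}$ with $\zeta$ standard normal. Then use $\mathbb Ee^{\langle a,\sigma\rangle}\le e^{|a|^2}$ and $(1-u)^{-1/2}\le e^u$ for $0\le u\le1/2$.

## 3. Classes with few parameters.

**THEOREM 3.** *If (1) holds with $d\ge2$, then $\rho_n(\mathscr C,P)\le Cn^{-1/(2d)}$ for every $P$ and $n$, where $C$ depends only on $K$ and $d$.*

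PROOF. We apply Lemma 2 to a smoothed maximum whose value at the origin does not grow with the number of coordinates. The difficulty is that $\Gamma_t(H)$ must be bounded for all admissible weights at once. We overcome it by writing the relevant operator as an average of projections which do not depend on $H$. We may suppose that $n$ is large. Put $M:=2n$.

*The nets.* By the packing lemma [Haussler (1995); Matoušek (1999), Chapter 5], there is $K_1\ge1$, depending only on $K$ and $d$, with the following property. For every law $Q$ and real $r\ge1$, some at most $r$ members of $\mathscr C$ approximate every member to within $K_1r^{-1/d}$ in the distance $Q(A\triangle B)$.

Put $v:=K_1n^{-1/d}$. For $0\le s\le s_1:=\lceil d\log_2\log n\rceil$, choose such a net $\mathscr N_s$ for $P$, listed with repetitions so as to have $n2^s$ members. Its radius is at most $v2^{-s/d}$.

Let $J_0$ index the functions $\pm1_A$, $A\in\mathscr N_0$. For $s\ge1$ let $J_s$ index the functions $\pm(1_A-1_{A'})$, where $A\in\mathscr N_s$ and $A'$ is a nearest member of $\mathscr N_{s-1}$. Thus $|J_s|=M2^s$. Let $J$ be the disjoint union of the $J_s$. By chaining and (3), it suffices for (4) to obtain

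$$\mathbb E\sum_s\max_{j\in J_s}e_j\le C\sqrt{nv}.\tag{6}$$

*The smoothed maximum.* Put $\gamma:=1/(80d)$. For $y\in R^N$ let

$$\psi(y):=\min_{u>\max y_j}\Big\{u+\frac{\gamma}{(1-\gamma)N}\sum_j(u-y_j)^{1-1/\gamma}\Big\}.$$

This is a regularized maximum of the kind used for Spencer's theorem by Pesenti and Vladu (2023). It is smooth and convex, $\psi(y)\ge\max y_j$, and $\psi(0)\le2$. At the minimizing $u$, the numbers $w_j:=N^{-1}(u-y_j)^{-1/\gamma}$ sum to 1 and form the gradient of $\psi$. Holding this $u$ fixed gives a majorant of $\psi$ which touches it at $y$. Therefore

$$\nabla^2\psi(y)\preceq\gamma^{-1}N^\gamma\operatorname{diag}(w_j^{1+\gamma}).$$

Let $b_s:=2^{-\gamma s}\sqrt{nv}$ and $\Phi(e):=\sum_sb_s\psi(e|_{J_s}/b_s)$. Then $\Phi(0)\le C\sqrt{nv}$ and $\nabla^2\Phi\preceq C(nv)^{-1/2}\operatorname{diag}H$, where

$$H_j=4^{\gamma s}n^\gamma w_j^{1+\gamma}\quad(j\in J_s),\qquad w_j>0,\qquad\sum_{j\in J_s}w_j=1.\tag{7}$$

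By Lemma 2, (6) will follow from

$$\int_0^\infty\mathbb E\sup_H\Gamma_t(H)\,dt\le Cnv,\tag{8}$$

the supremum being over all weights (7).

Chernoff's inequality shows that, except with probability $O(\exp(-c\sqrt n/\log n))$,

$$\sum_{i\le M}g_j(X_i)^2\le4vM2^{-s/d}\qquad\text{for all }s\ge1,\ j\in J_s.\tag{9}$$

The choice $T=\sigma/2$ always gives $\Gamma_t(H)\le Cnk_t$, and $k_t$ is independent of the sample. So the exceptional event contributes $O(1)$ to (8). We now fix $t$, the active indices and a sample satisfying (9), and write $g_j$ for $g_j^t$.

*A spectral bound.* Let $F:=\sum_jH_jg_jg_j^\top$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, and let $E_\lambda$ be its spectral projection for $(\lambda,\infty)$. In an orthonormal eigenbasis take the upper triangular solution of $T+T^\top=\sigma$. This gives

$$\Gamma_t(H)\le\sum_{a,b}\min(\lambda_a,\lambda_b)\,\sigma_{ab}^2=\int_0^\infty\|E_\lambda\sigma E_\lambda\|_2^2\,d\lambda.\tag{10}$$

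Put $\kappa:=11/20$. We claim that for every nonempty $I\subset\{1,\ldots,M\}$ and real $r>0$ there is a subspace $L\subset R^I$ with

$$\dim L\le3r,\qquad\sum_jH_j\operatorname{dist}(g_j|_I,L)^2\le C_1v|I|(M/r)^\kappa,\tag{11}$$

where $C_1\ge8$ is a constant.

If $r\ge|I|$, take $L=R^I$. Otherwise let $L$ be spanned by two families. The first consists of the indicators, set to zero at inactive indices, of a net of at most $r$ sets for the uniform law on $(X_i)_{i\in I}$. It is empty if $r<1$. The second consists of the vectors $g_j|_I$ with $j\in J_s$ and $w_j>2^s/r$ for some $s$. It has fewer than $2r$ members.

Each squared distance in (11) is at most $4K_1|I|r^{-1/d}\le4v|I|(M/r)^{1/2}$. For $s\ge1$ it is also at most $4v|I|(M/r)2^{-s/d}$, by (9) and $r<|I|$. The geometric mean of these bounds with weights $19/20$ and $1/20$ is

$$4v|I|(M/r)^{21/40}2^{-4\gamma s},$$

and this is a valid bound for $s=0$ as well. Outside the second family, $H_j\le2^{3\gamma s}(M/r)^\gamma w_j$. Since $21/40+\gamma<\kappa$, summation proves (11).

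Now write $\lambda=C_1v\alpha^{-(1+\kappa)}$ with $0<\alpha\le1$, and put

$$l:=\alpha M,\qquad\theta:=\alpha^{3/5},\qquad\Pi:=F(F+\lambda)^{-1}.$$

Taking all indices and $r=1/4$ in (11) bounds $\operatorname{tr}F$ and shows that $E_\lambda=0$ unless $l>1/4$. We therefore suppose $l>1/4$. On the range of $E_\lambda$ we have $\Pi\succeq1/2$, so

$$\|E_\lambda\sigma E_\lambda\|_2\le4\|\Pi\sigma\Pi\|_2.$$

Use $\Pi\preceq1$ on $L$ and $\Pi\preceq F/\lambda$ on its orthogonal complement in $R^I$. With $r=l(|I|/M)^{1/(1+\kappa)}$, (11) gives $\sum_{i\in I}\Pi_{ii}\le4r$. Thus the $i$th largest diagonal entry of $\Pi$ is at most $4\alpha(M/i)^{11/31}$. Since $11/31<2/5$,

$$\operatorname{tr}\Pi\le4l,\qquad\sum_i\Pi_{ii}^{5/2}\le CM\alpha^{5/2}.\tag{12}$$

*An average of projections.* For $S\subset J$ let $Q_S$ be the orthogonal projection onto the span of the $g_j$, $j\in S$. It does not depend on $H$. Choose $S$ with probability proportional to the Gram determinant of $(\sqrt{H_j/\lambda}\,g_j)_{j\in S}$, and write $\mathbb E_S$ for this average. Then

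$$\mathbb E_SQ_S=\Pi.\tag{13}$$

This identity appears in Dereziński, Khanna and Mahoney (2020). To verify it, note that the Gram determinants sum to $\det(1+F/\lambda)$, and that adjoining a vector $y$ multiplies each of them by $|y-Q_Sy|^2$. Hence

$$\mathbb E_S|y-Q_Sy|^2=\frac{\det(1+F/\lambda+yy^\top)}{\det(1+F/\lambda)}-1=y^\top(1-\Pi)y.$$

In particular $\mathbb E_S|S|\le4l$. Hadamard's inequality gives $\Pr(j\in S)\le\min(1,H_j|g_j|^2/\lambda)$. For $j\in J_s$ with $s\ge1$, (7), (9) and $\min(1,u)\le u^{1/(1+\gamma)}$ bound this by $nw_j2^{-s/(4d)}$. Splitting the following sum at $s=8d\log_2(1/\alpha)$, we get

$$\sum_ss\,\mathbb E_S|S\cap J_s|\le Cl\log(e/\alpha).$$

Put $\pi(S):=e^{-l}\prod_s(\alpha4^{-s}/2)^{|S\cap J_s|}$. Then

$$\sum_S\pi(S)\le1,\qquad\mathbb E_S\log(1/\pi(S))\le Cl\log(e/\alpha).\tag{14}$$

Let $D_S$ be the diagonal projection onto the coordinates $i$ with $(Q_S)_{ii}>\theta$, and let $S'$ be an independent copy of $S$. By (13),

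$$\Pi\sigma\Pi=\mathbb E_{S,S'}\Lambda_{S,S'}\sigma+U\sigma U^\top,\tag{15}$$

where

$$\Lambda_{S,S'}y:=Q_S\operatorname{diag}(y)(1-D_SD_{S'})Q_{S'},\qquad U:=\mathbb E_SQ_SD_S.$$

Consider the first term. Writing $1-D_SD_{S'}=(1-D_S)+D_S(1-D_{S'})$ shows that $\|\Lambda_{S,S'}y\|_2\le2\sqrt\theta\,|y|$. The squared Hilbert–Schmidt norm of $\Lambda_{S,S'}$ is the sum of those products $(Q_S)_{ii}(Q_{S'})_{ii}$ which have a factor at most $\theta$. It is therefore at most $\theta(|S|+|S'|)$. By (5), the variable

$$\Xi:=\log\sum_{S,S'}\pi(S)\pi(S')\exp\Big(\frac{\|\Lambda_{S,S'}\sigma\|_2^2}{32\theta}-|S|-|S'|\Big)$$

satisfies $\mathbb E_\sigma\Xi^+\le\mathbb E_\sigma e^\Xi\le1$. Moreover, $\Xi$ does not depend on $H$. Bound each summand by the whole sum and use (14). For all $H$ simultaneously,

$$\mathbb E_{S,S'}\|\Lambda_{S,S'}\sigma\|_2^2\le C\theta\big(\Xi^++l\log(e/\alpha)\big).$$

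For the second term put $q_i:=\mathbb E_S(D_S)_{ii}\le\min(1,\Pi_{ii}/\theta)$. Jensen's inequality gives $U^\top U\preceq\operatorname{diag}(q_i)$. The Cauchy–Schwarz inequality, applied to the $i$th column of $U$, gives $(U^\top U)_{ii}\le q_i\Pi_{ii}$. Hence, by (12),

$$\|U\sigma U^\top\|_2^2=\operatorname{tr}(\sigma U^\top U\sigma U^\top U)\le\sum_iq_i^2\Pi_{ii}\le\theta^{-3/2}\sum_i\Pi_{ii}^{5/2}\le CM\alpha^{8/5}.$$

*Conclusion.* Since $\theta l=M\alpha^{8/5}$ and $\alpha^{8/5}=(\lambda/(C_1v))^{-32/31}$, we have shown that

$$\mathbb E_\sigma\sup_H\|E_\lambda\sigma E_\lambda\|_2^2\le CM\alpha^{8/5}\log(e/\alpha)\le CM(\lambda/v)^{-65/64}.$$

The left side never exceeds $k_t\le M$, so the last bound also holds for $\lambda<C_1v$. Integrating the smaller of these two bounds in (10) gives

$$\mathbb E_\sigma\sup_H\Gamma_t(H)\le CvM(k_t/M)^{1/65}.$$

The expectation of the right side is at most $CvMp(t)^{1/65}$. This proves (8), and Lemma 1 finishes the proof. □

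## 4. Classes with many parameters.

Under (2), every list of $2k$ points has a perfect matching in which each member of $\mathscr C$ separates at most $Ck^{1-1/m}$ pairs [Chazelle and Welzl (1989), Haussler (1995); see Matoušek (1999), Chapter 5].

**LEMMA 4.** *Suppose (2) holds with $m\ge2$.*

(a) *A list of $2^h$ points has nested partitions into blocks of size $2^s$, $0\le s\le h$, each block having a representative, with this property. At level $s$, each $A\in\mathscr C$ separates at most a fraction $C2^{-(h-s)/m}$ of the points from their representatives.*

(b) *If $\mathscr C$ is finite and $k\ge1$, then $X_1$ can be coupled with a point $\hat X_1$ taking at most $k$ values so that $\Pr(1_A(X_1)\ne1_A(\hat X_1))\le Ck^{-1/m}$ for all $A\in\mathscr C$.*

PROOF. Match the representatives at each level, merge the matched blocks, and keep one representative from each pair. A separated pair at level $i$ affects at most $2^i$ points. Summing $C2^i2^{(h-i)(1-1/m)}$ over $i<s$ gives (a).

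For (b), approximate $P$ on the finitely many atoms by the uniform law on a list of $2^h$ points, with $h$ large. Then apply (a) with $k/2<2^{h-s}\le k$. □

**THEOREM 5.** *If (2) holds with $m\ge2$, then $\rho_n(\mathscr C,P)\le Cn^{-1/(2m)}\sqrt{\log n}$ for every $P$ and $n\ge2$, where $C$ depends only on $K$ and $m$.*

PROOF. Take a net for $P$ of radius $1/n$. It has at most $n^C$ members. By (3), passing to the net costs $C\log n$ in (4). Let the $g_j$ be its indicators and their negatives, and let $\Phi(e):=b\log\sum_j\exp(e_j/b)$. Then $\nabla^2\Phi\preceq b^{-1}\operatorname{diag}(w)$, where $w=\nabla\Phi$ is a probability vector.

Fix $t$ with $k_t\ge1$ and delete the inactive coordinates. Append dummy points, belonging to no set and having $\sigma_i=0$, to obtain $2^h\le2k_t$ points. Condition (2) persists with $K+1$ in place of $K$.

Let $Q_s$ average over the blocks at level $s$ in Lemma 4. Put $Q_{h+1}:=0$, $D_s:=Q_s-Q_{s+1}$ and

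$$T:=\tfrac12\sum_{s=0}^h(Q_s+Q_{s+1})\sigma D_s.$$

Then $T+T^\top=\sum_s(Q_s\sigma Q_s-Q_{s+1}\sigma Q_{s+1})=\sigma$, and $|Tg|\le\sum_s|Q_s\sigma D_sg|$.

For $g=g_j^t$ the entries of $D_sg$ lie in $[-1,1]$, and Lemma 4 gives $|D_sg|^2\le C2^h2^{-(h-s)/m}$. So the map $y\mapsto Q_s\operatorname{diag}(y)D_sg$ has operator norm at most 1. Its squared Hilbert–Schmidt norm is $2^{-s}|D_sg|^2\le C2^{(h-s)(1-1/m)}$. By (5),

$$\mathbb E_\sigma\max_j|Q_s\sigma D_sg_j^t|^2\le C2^{(h-s)(1-1/m)}+C\log n.$$

Minkowski's inequality now gives

$$\mathbb E_\sigma\sup_w\Gamma_t(w)\le Ck_t^{1-1/m}+C(\log n)^3\,1\{k_t\ge1\}.$$

The integral over $t$ of the expected right side is at most $Cn^{1-1/m}+C(\log n)^4\le Cn^{1-1/m}$. Lemma 2 yields

$$\mathbb E\max_je_j\le Cb\log n+1+Cn^{1-1/m}/b.$$

Optimize $b$ and apply Lemma 1. □

REMARK. Under the measurability conditions of Dudley (1984), (3) holds for infinite classes. Coupling on a finite net of radius $1/n$ then gives, for each $n$, a single coupling which satisfies the bound of Theorem 3 or 5 uniformly over all of $\mathscr C$. Note also that (4) gives the same rates, on average over the sample, for the conditional law of the multiplier bootstrap process $n^{-1/2}R_n$.

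## 5. Lower bounds for smooth families.

Let $f(x,a)$ be $C^\infty$ near $(x_0,a_0)\in R^m\times R^d$, with $f=0$ and $\nabla_xf\ne0$ at that point. Suppose that for every $a$ near $a_0$ the class $\mathscr C$ contains a set $C_a$ which agrees with $\{f(\cdot,a)>0\}$ on a fixed neighborhood of $x_0$. Let $\mathscr V$ be the span of the functions $\partial f/\partial a_i(\cdot,a_0)$, restricted to the hypersurface $\{f(\cdot,a_0)=0\}$.

We call $\mathscr C$ *nondegenerate* at $x_0$ if members of $\mathscr V$ realize every value and tangential gradient at $x_0$, jointly. This requires $d\ge m$. We call $\mathscr C$ *flexible* at $x_0$ if, in addition, some member of $\mathscr V$ vanishes at $x_0$ to a finite order at least 2. This requires $d>m$. The first condition says that the boundary can be shifted and tilted. The second says that it can also be bent.

From now on, constants may depend on $\mathscr C$ and $P$.

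**THEOREM 6.** *Let $m\ge2$ and let $\mathscr C$ be a class in $R^m$ satisfying (2). Suppose $P$ dominates a positive multiple of Lebesgue measure near $x_0$. Then for all large $n$:*

(a) *if $\mathscr C$ is nondegenerate at $x_0$, then $\rho_n(\mathscr C,P)\ge cn^{-1/(2m)}$;*

(b) *if $\mathscr C$ is flexible at $x_0$, then $\rho_n(\mathscr C,P)\ge cn^{-1/(2m)}\sqrt{\log n}$.*

PROOF. At the stated precision, $\nu_n$ has essentially only $e^{O(n)}$ values. We show that $G$ is too unlikely to be near any given one of them.

*Test functions.* After a rigid motion, $x_0=0$ and $C_a$ is locally $\{x_m<h(x',a)\}$, where $h(\cdot,a_0)$ and its gradient vanish at 0. The parameter derivatives of $h$ are those of $f$ multiplied by a nonvanishing smooth function. By nondegeneracy, therefore, $y':=\nabla_{x'}h(0,a)$ and $y_m:=h(0,a)$ may serve as $m$ of the parameters. In case (b) retain one more parameter $z$, such that $\partial_zh(\cdot,a_0)$ vanishes at 0 to a finite order $r\ge2$. Fix all other parameters.

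Locally $C_a=\{Y(x,y',z)<y_m\}$, where $Y$ is smooth and $\nabla_xY(0,y',z)=(-y',1)$. Let $\mu\le P$ have a smooth density, supported in a sufficiently small ball about 0 and positive at 0. Restrict $a$ to a still smaller cube. Put $q:=m+1$, and for small $\delta$ define

$$\varphi_a:=\sum_{i=0}^q(-1)^i\binom qi1_{C_{(y',\,y_m+i\delta,\,z)}}.$$

On the support of $\mu$ we have $\varphi_a=\eta((Y-y_m)/\delta)$. Here $\eta$ is a fixed nonzero step function, supported in $[0,q]$, whose moments of orders $0,\ldots,q-2$ vanish. In particular $\int\varphi_a^2\,d\mu\asymp\delta$.

Suppose $a$ and $\tilde a$ have the same $z$, and $\alpha:=|y'-\tilde y'|\ge\delta$. The functions

$$u:=Y(x,y',z),\qquad w:=\big(Y(x,\tilde y',z)-Y(x,y',z)\big)/\alpha$$

have uniformly bounded derivatives of each order, and their gradients are nearly orthonormal on the small ball. So the image of $\mu$ under $(u,w)$ has a compactly supported density with uniformly bounded derivatives of each order. In these coordinates

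$$\varphi_a\varphi_{\tilde a}=\eta\big((u-y_m)/\delta\big)\,\eta\big((u+\alpha w-\tilde y_m)/\delta\big).$$

Integrate first in $w$, using Taylor's formula and the vanishing moments. This gives

$$\Big|\int\varphi_a\varphi_{\tilde a}\,d\mu\Big|\le C\delta(\delta/\alpha)^q.$$

The integral is zero unless $|y_m-\tilde y_m|\le C\alpha$.

For fixed $z$, let $y$ run through a grid of spacing $D\delta$, where $D>q$ is a large constant. Functions with the same $y'$ are then orthogonal. Normalize the $\varphi_a$ to unit vectors $\psi_a$ in $L^2(\mu)$. We obtain a *group* of $k\asymp\delta^{-m}$ vectors, within which

$$\sum_{\tilde a\ne a}|\langle\psi_a,\psi_{\tilde a}\rangle|\le CD^{-q}\sum_{0\ne j\in Z^{m-1}}|j|^{1-q}\le\tfrac1{10}.\tag{16}$$

In case (a) we use one group. In case (b) we let $z$ run through a grid of spacing $\sqrt\delta$ and obtain $B\asymp\delta^{-1/2}$ groups.

In case (b), the Taylor polynomial of $h(\cdot,a)$ of order $r$ at 0 is an immersion in $a$. Hence some directional derivative of $h(\cdot,a)-h(\cdot,\tilde a)$, of order at most $r$, has modulus at least $c|a-\tilde a|$ throughout the small ball. By van der Corput's sublevel estimate, the set where this difference is $O(\delta)$ has measure at most $C(\delta/|a-\tilde a|)^{1/r}$. Vectors from different groups therefore have inner products $O(\delta^{1/(2r)})$. So there is a fixed $\gamma>0$ such that, for small $\delta$,

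$$k^\gamma\le B\le k,\qquad|\langle\psi_a,\psi_{\tilde a}\rangle|\le k^{-\gamma}\quad\text{between different groups}.\tag{17}$$

*Small balls.* Let $\mathscr C_0$ consist of the sets occurring in the chosen $\varphi_a$. A function $g$ on $\mathscr C_0$ defines $g(\varphi_a)$ by linearity. Let $\|g\|_*$ be the root mean square of these numbers in case (a), and their largest modulus in case (b). Then $\|g\|_*\le2^q\max_{\mathscr C_0}|g|$. Put $\ell:=1$ in case (a) and $\ell:=\sqrt{\log(1/\delta)}$ in case (b). We claim that, with $\tau:=c\ell\sqrt\delta$,

$$\Pr(\|W-g\|_*\le\tau)\le2\exp(-c\delta^{-m})\qquad\text{for every }g.\tag{18}$$

Since $P\ge\mu$, Anderson's inequality reduces this to the case where $g=0$ and $W$ is isonormal on $L^2(\mu)$.

In case (a), (16) shows that $(W(\psi_a))_a$ has a density bounded by 1 on $R^k$. A ball of radius $\epsilon\sqrt k$ has volume at most $(C\epsilon)^k$, which gives (18).

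In case (b) we pack disjoint translates of the small ball, as in Kuelbs and Li (1993). The translates are sparse random combinations. Their coefficients can be read off by thresholding, an idea from sparse approximation [Schnass and Vandergheynst (2007)].

Let the $\xi_a$ be independent and symmetric, with values in $\{0,\pm1\}$ and

$$\Pr(\xi_a\ne0)=p:=\frac{\epsilon}{B\log k},\qquad s:=pBk=\frac{\epsilon k}{\log k}.$$

Put $h_\xi:=\sum_a\xi_a\psi_a$ and consider $\langle h_\xi,\psi_a\rangle-\xi_a$. The group containing $a$ contributes at most $1/10$. By (16), the Gram matrix of each group has norm at most 2, so the remaining terms have total variance at most $2pB=2\epsilon/\log k$. By (17), each of them is at most $k^{-\gamma}$. If $\epsilon$ is a small constant and $k$ is large, Bernstein's inequality shows that their sum exceeds $1/10$ in modulus with probability at most $k^{-3}$.

Thus, with probability at least $1/2$, the vector $\xi$ has between $s/2$ and $2s$ nonzero entries and

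$$|\langle h_\xi,\psi_a\rangle-\xi_a|\le1/5\qquad\text{for all }a.$$

Each such $\xi$ has probability at most $p^{s/2}\le e^{-\gamma\epsilon k/2}$, so there are at least $\frac12e^{\gamma\epsilon k/2}$ of them. Each satisfies $\langle h_\xi,h_\xi\rangle\le12s/5$. For these $\xi$ the events

$$\max_a|W(\psi_a)-4t\langle h_\xi,\psi_a\rangle|\le t$$

are disjoint. By the Cameron–Martin formula and symmetry, each has probability at least $e^{-20t^2s}\Pr(\max_a|W(\psi_a)|\le t)$. Taking $t^2=(\gamma/80)\log k$ gives

$$\Pr\big(\max_a|W(\psi_a)|\le t\big)\le2e^{-\gamma\epsilon k/4},$$

which proves (18).

*Counting.* Take $\delta^{-m}=Ln$, where $L$ is a large integer. Apply Lemma 4(b) to $\mathscr C_0$ with $L^2n$ values, independently for each $X_i$. Let $\hat\nu_n$ be the centered empirical process of the $\hat X_i$. It has at most $\binom{L^2n+n}{n}\le(CL^2)^n$ values.

A variance computation in case (a), and Bernstein's inequality in case (b), give

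$$\mathbb E\|\nu_n-\hat\nu_n\|_*\le C(L^2n)^{-1/(2m)}\ell+Cn^{-1/2}\log(Ln).$$

The constants do not depend on $L$. So the right side is at most $\tau/18$ if first $L$ and then $n$ are large.

Suppose some coupling has $\mathbb E\|\nu_n-G\|_*\le\tau/18$. Write $W=G+\zeta P$, with $\zeta$ an independent standard normal variable. With probability at least $1/2$, $W$ is then within $\tau$ of $\hat\nu_n+(i/n)P$ for some integer $|i|\le2n$. By (18),

$$\tfrac12\le2(4n+1)(CL^2)^ne^{-cLn}.$$

This is false for large $L$. Hence $\rho_n\ge2^{-q}\tau/18$. □

## 6. Semialgebraic and analytic positivity sets.

**COROLLARY 7.** *Let $m,d\ge2$. Let $\mathscr C$ be a semialgebraic family in $R^m$ with parameter $a\in R^d$, such as*

$$C_a=\Big\{x\ \Big|\ \sup_{t\in T}\inf_{u\in U}Q(x,a,t,u)>0\Big\}$$

*with $Q$ a polynomial and $T,U$ semialgebraic. Alternatively, let $C_a=\{x\in X\mid f(x,a)>0\}$, $a\in[-1,1]^d$, where $X\subset R^m$ is compact and $f$ is analytic near $X\times[-1,1]^d$. Then for $n\ge2$,*

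$$\sup_P\rho_n(\mathscr C,P)\le C\min\big\{n^{-1/(2d)},\ n^{-1/(2m)}\sqrt{\log n}\big\}.$$

*Suppose $P$ dominates a positive multiple of Lebesgue measure near $x_0$. If $d=m$ and $\mathscr C$ is nondegenerate at $x_0$, then $\rho_n\asymp n^{-1/(2m)}$. If $\mathscr C$ is flexible at $x_0$, then $\rho_n\asymp n^{-1/(2m)}\sqrt{\log n}$.*

PROOF. In the analytic case enlarge $X$ to a finite union of closed cubes. The family is then definable in the real field with restricted analytic functions, which is o-minimal [Denef and van den Dries (1988)]. A family with $d$ real parameters which is definable in an o-minimal structure satisfies (1) [see Aschenbrenner, Dolich, Haskell, Macpherson and Starchenko (2016)]. Interchanging $x$ and $a$ gives (2). Now apply Theorems 3, 5 and 6. □

REMARK. If $d<m$ and the trace of $\mathscr C$ on some $d$-dimensional affine subspace is nondegenerate at a point, a law on that subspace attains $n^{-1/(2d)}$.

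For examples, let $P$ dominate a positive multiple of Lebesgue measure on some nonempty open set. Half-spaces, and balls of one fixed radius, satisfy (1) with $d=m$ and are nondegenerate. Their rate is exactly $n^{-1/(2m)}$. For the class of all balls, $\mathscr V$ consists of the affine functions on a sphere, and the equation of a tangent plane vanishes to order 2. The rate is therefore exactly $n^{-1/(2m)}\sqrt{\log n}$.

Olshen's class consists of the sets $\{x\mid\sup_\theta\sum_{j\le N}P_j(x)Q_j(\theta)>0\}$. Let the $P_j$ range over all polynomials of degree at most $D$, and the $Q_j$ over all trigonometric polynomials of degree at most $D'$. The class is semialgebraic, and it contains all open balls if $D\ge2$. Its rate is then that of balls, whatever the values of $N$, $D$ and $D'$.

The estimate (18) has a purely combinatorial consequence. The discrepancy of a finite set $F\subset R^m$ for balls is

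$$\min_{\chi:F\to\{\pm1\}}\ \max_{A\text{ a ball}}\Big|\sum_{x\in F\cap A}\chi(x)\Big|.$$

Let $\operatorname{disc}(n)$ be its maximum over $|F|\le n$. Matoušek, Welzl and Wernisch (1993) proved the upper bound below for every class satisfying (2). Matoušek (1997) and Alon, Rónyai and Szabó (1999) showed that certain abstract set systems require the logarithm. For balls we know of no earlier lower bound above $cn^{1/2-1/(2m)}$; see Matoušek (1999).

**COROLLARY 8.** *For balls in $R^m$, $m\ge2$,*

$$\operatorname{disc}(n)\asymp n^{1/2-1/(2m)}\sqrt{\log n}.$$

PROOF. Let $P$ be uniform on a cube, and use case (b) of (18) with $\delta^{-m}=n/L$. Apply Lemma 4(b) to $\mathscr C_0$, obtaining $\hat X_1$ with at most $n$ values $x_i$. Extend $W$ to an isonormal process for the joint law of $(X_1,\hat X_1)$, and put

$$\hat W(A):=W(\hat X_1\in A)=\sum_iy_i1_A(x_i).$$

The $y_i$ are centered normal variables whose variances sum to 1, so $\mathbb E\sum|y_i|\le\sqrt n$. If first $L$ and then $n$ are large,

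$$\mathbb E\|W-\hat W\|_*\le Cn^{-1/(2m)}\sqrt{\log n}\le\tau/8.$$

Hence, with probability at least $1/2$, both $\|W-\hat W\|_*\le\tau/2$ and $\sum|y_i|\le4\sqrt n$.

By Lovász, Spencer and Vesztergombi (1986), real weights on the $x_i$ can be rounded to adjacent integers so that the weight of every ball changes by at most $\operatorname{disc}(n)$. Fix a small $\epsilon>0$; we may suppose $\operatorname{disc}(n)\le\epsilon n$. Round the positive and negative parts of $\epsilon\sqrt n\,y$ separately, and let $z$ be the difference of the results. Some ball contains every $x_i$, so on the above event $\sum|z_i|\le6\epsilon n$.

There are at most $\exp(C\epsilon n\log(1/\epsilon))$ such integer vectors $z$. For small $\epsilon$ this is less than $\frac14e^{cn/L}$. On the same event,

$$\Big\|W-(\epsilon\sqrt n)^{-1}\sum_iz_i\delta_{x_i}\Big\|_*\le\frac\tau2+\frac{2^{q+1}\operatorname{disc}(n)}{\epsilon\sqrt n}.$$

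By (18), the right side must exceed $\tau$. Thus $\operatorname{disc}(n)\ge c\sqrt n\,\tau$. □

We have not determined the exact order for a fixed law with a density on $R^m$ when $d<m$, or for families which fail the rank conditions everywhere. In those cases we obtain only the upper bound of Corollary 7.
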